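\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{The Limits of Local Updates for Over-Parameterized Decentralized Learning under Restricted Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Li and Sun showed that local updates save communication in over-parameterized decentralized learning. Their average loss is $L$-smooth and $\beta$-weakly convex and satisfies the Polyak--\L ojasiewicz (PL) condition with parameter $\mu$. Their second-order heterogeneity $\delta$, measured only against minimizers, must be smaller than $\mu$, and they asked whether this condition can be dropped. We determine what deterministic first-order methods can achieve on this class with arbitrarily many local updates. If $\delta<\mu$, no communication is needed. If $\delta\ge(1+\nu)\mu$ for any fixed $\nu>0$, the optimal number of rounds over networks of diameter at most $D$ is
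\[
\Theta\Big(D\cdot\min\Big\{\frac{\beta+\mu}{\mu}\cdot\frac{\delta^2}{\mu^2},\ \frac{\sqrt{L(\beta+\mu)}}{\mu}\Big\}\cdot\log\frac1\varepsilon\Big).
\]
Thus $\delta=\mu$ is a sharp threshold. Above it the costs of nonconvexity and heterogeneity multiply, whereas under uniform Hessian similarity they at most add. For two agents with a strongly convex average loss, we also find the exact minimax relative squared distance after $R$ rounds in the limit $L\to\infty$. It is $(1-\mu^2/\delta^2)^R$.
\end{abstract}

\section{Introduction}
Suppose that $m$ agents occupy the nodes of a connected graph and wish to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},
\end{equation}
where only agent $i$ can evaluate $f_i$. Messages are usually more expensive than gradients, so many algorithms take several local steps between two exchanges. How much this saves depends on how similar the $f_i$s are.

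The standard measure of similarity is the Lipschitz constant $\delta$ of $\nabla f_i-\nabla f$. We call this \emph{uniform} second-order heterogeneity. In an over-parameterized problem all local gradients vanish at a solution $x^\star$, and it is natural to ask only that $\|\nabla f_i(x)-\nabla f(x)\|\le\delta\|x-x^\star\|$. Wu, Li and Sun \cite{wls} analyze decentralized gradient descent with $K$ extra local steps (local DGD) under this \emph{restricted} second-order heterogeneity. They assume that $f$ is $L$-smooth, $\beta$-weakly convex and $\mu$-PL, and require no convexity of the $f_i$s. For $\delta<\mu$ they prove that
\begin{equation}\label{wlsrate}
\tilde\cO\Big(\frac{L}{\mu(K+1)\zeta}+\frac1{1-\rho}+\frac{\beta+\rho^2L}{\mu(1-\rho)^2\zeta^2}\Big),\qquad \zeta:=1-\frac{\delta^2}{\mu^2},
\end{equation}
rounds suffice, where $\rho$ is the mixing rate of the network \cite[Theorem 3]{wls}. For linear regression they allow every $\delta$, at a cost of $\delta^2/(\mu^2(1-\rho))$ \cite[Theorem 4]{wls}. They leave general losses with $\delta\ge\mu$ open \cite[Remark 3]{wls}. This raises our first question:
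\begin{center}
\emph{Is $\delta<\mu$ a feature of one analysis, or does the problem itself change at $\delta=\mu$?}
\end{center}
On a well-connected network, their two results suggest that $\tilde\cO(\beta/\mu+\delta^2/\mu^2)$ rounds might suffice for all $\delta\ge\mu$. Their bound for gradient tracking under uniform heterogeneity is also additive in $\beta$ and $\delta$. So we ask:
\begin{center}
\emph{Once $\delta>\mu$, can nonconvexity and heterogeneity be paid for separately?}
\end{center}

\subsection{Summary of contributions}
We answer both questions for all deterministic first-order algorithms, with any number of local updates and messages of any size. Let
\begin{equation}\label{Q}
Q:=\min\Big\{\frac{\beta+\mu}{\mu}\cdot\frac{\delta^2}{\mu^2},\ \frac{\sqrt{L(\beta+\mu)}}{\mu}\Big\}.
\end{equation}
\noindent$\bullet$ For every fixed $\nu>0$ and all $\delta\ge(1+\nu)\mu$, we prove that $\Omega(DQ\log(1/\varepsilon))$ rounds are necessary on a path of diameter at most $D$. The hard local losses are $\cO(L)$-smooth and share a global minimizer. In particular, the additive bound suggested above fails for every algorithm.\\[1ex]
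\noindent$\bullet$ We give a method that matches this bound on every network of diameter $D$, with no extra logarithmic factor. For $\delta<\mu$, an inequality of \cite{wls} shows that no rounds are needed. When $\beta=L$, the complexity therefore goes from $0$ at $\delta=0.99\mu$ to $\Theta(D(L/\mu)\log(1/\varepsilon))$ at $\delta=1.01\mu$.\\[1ex]
\noindent$\bullet$ For two agents and strongly convex $f$, we show that the best $L$-independent contraction factor of the squared distance is exactly $1-\mu^2/\delta^2$ per round. The square in $\delta^2/\mu^2$ cannot be removed by acceleration.

\subsection{Related works}
Under uniform heterogeneity and strong convexity, the optimal number of rounds is $\Theta(\sqrt{\delta/\mu}\log(1/\varepsilon))$ \cite{as,kovalev}. Recent work gives upper and lower bounds for particular methods under uniform heterogeneity, including local SGD \cite{patel} and SCAFFOLD \cite{scaffold}. Minimax rates under interpolation are studied in \cite{novoselov} for convex stochastic problems in which all workers query the same oracle.

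A mean-square form of restricted heterogeneity appears in the analysis of stochastic proximal point methods \cite{rsd,tmcr}, and is called star similarity in \cite{tmcr}. These works obtain upper bounds of order $\delta^2/\mu^2$ for convex components. We know of no earlier lower bound that separates the restricted condition from the uniform one.

For PL objectives, Yue, Fang and Lin \cite{yfl} proved that $\Omega((L/\mu)\log(1/\varepsilon))$ gradients are necessary. Bai, Liu and Luo \cite{bll} extended this to networks, without any similarity condition. Li and Pan \cite{lipan} determine the complexity of finding stationary points of nonsmooth weakly convex functions. Their hard instance also has a length that is a product of two factors, but involves neither the PL condition nor several agents. Exact minimax rates are known for smooth strongly convex minimization on one machine \cite{dt}. A factor of the form $1-\mu^2/L^2$ is optimal under a restricted secant inequality and an upper error bound \cite{guille}. That class contains nonconvex objectives, while $f$ is strongly convex in our exact result.

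We use several known devices. Splitting a chain by parity is due to \cite{as}, placing the two parts at the ends of a path to \cite{scaman}, and the resisting oracle to \cite{ny}. Our convex chain is a clipped version of Nesterov's \cite{nesterov}. Our nonconvex chain combines convex links with a weakly convex separable potential as in \cite{cdhs}, and uses geometric scales as in \cite{yfl}. Two ingredients of the lower bound are new. The first is a way to split a chain so that the agents differ essentially only in the derivative that reveals the next coordinate. The second is a PL chain in which this derivative can be as small as $(1+o(1))\mu$ times the distance to the solution. Our algorithms combine inexact proximal point steps \cite{catalyst} with extragradient corrections \cite{ss,tseng}, which \cite{kovalev} uses under uniform heterogeneity.

\vspace{0.2cm}
\noindent\emph{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $s_+=\max\{s,0\}$ and $[n]=\{1,\dots,n\}$. The standard basis vectors are $e_t$, and $E_s=\operatorname{span}\{e_1,\dots,e_s\}$ with $E_0=\{0\}$. The restriction of a vector $g$ to an index set $P$ is $g_P$. In theorems, lemmas and proofs, $\cO(\cdot)$ and $\lesssim$ hide only universal constants.

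\section{Preliminaries: problems and algorithms with local updates}
Throughout, $0<\mu\le L$ and $0\le\beta\le L$. The last inequality loses nothing, since $L$-smooth functions are $L$-weakly convex.

\begin{assumption}\label{avg}
The function $f$ is $L$-smooth, $f+\frac\beta2\|\cdot\|^2$ is convex, and $f$ attains its minimum $f^\star$ on a nonempty set $\mathcal X^\star$. Moreover, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.
\end{assumption}

\begin{assumption}\label{het}
Each $f_i$ is $C^1$, and $\|\nabla f_i(x)-\nabla f(x)\|\le\delta\dist(x,\mathcal X^\star)$ for all $x$.
\end{assumption}

Assumption~\ref{het} forces $\nabla f_i=0$ on $\mathcal X^\star$. It is the form in which Assumptions 7 and 8 of \cite{wls} are used in the proof of \eqref{wlsrate}. It coincides with them when the minimizer is unique, as it is in all our hard instances.

\begin{definition}\label{alg}
An algorithm with $R$ rounds and $K$ local queries runs in phases $0,\dots,R$. In each phase, agent $i$ evaluates $(f_i,\nabla f_i)$ at up to $K$ adaptively chosen points. Between consecutive phases, neighbors exchange arbitrary messages. After phase $R$, agent $i$ outputs a point $\hat x^i$. Each query, message and output is an arbitrary deterministic function of the graph, the dimension, the parameters and what the agent has seen.
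\end{definition}

Let $R_D(\varepsilon)$ be the least $R$ with the following property. On every connected graph of diameter at most $D$, there are a number $K$ and an algorithm with $R$ rounds and $K$ local queries such that
\begin{equation}\label{goal}
\max_{i\in[m]}f(\hat x^i)-f^\star\le\varepsilon\,\big(f(0)-f^\star\big)
\end{equation}
in every dimension and for every instance satisfying Assumptions~\ref{avg} and~\ref{het}. The number $K$ may be arbitrarily large, but does not depend on the dimension. This model contains local DGD and local gradient tracking with any step sizes.

\section{Main results}
Section~\ref{sec:pl} determines $R_D(\varepsilon)$ up to constants on both sides of the threshold. Section~\ref{sec:sc} gives an exact rate in the strongly convex case.

\subsection{Weakly convex PL objectives}\label{sec:pl}

\begin{theorem}(Lower bound).\label{lower}
For every $\nu\in(0,1]$ there are constants $c_\nu,C_\nu>0$ such that the following holds. If $L\ge2\mu$, $\delta\ge(1+\nu)\mu$, $D\ge1$ and $0<\varepsilon\le1/10$, then
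\[
R_D(\varepsilon)\ge c_\nu\,D\,Q\,\log\frac1\varepsilon .
\]
The bound already holds on a path, for instances in which $f$ has a unique minimizer, this point globally minimizes every $f_i$, and every $f_i$ is $C_\nu L$-smooth.
\end{theorem}

\begin{theorem}(Upper bound).\label{upper}
Let $0<\varepsilon\le1/10$.
\begin{enumerate}
\item If $\delta<\mu$, then $R_D(\varepsilon)=0$, and $K=\lceil\frac{L}{\mu\zeta}\log\frac1\varepsilon\rceil$ suffices.
\item If $\delta\ge\mu$, then $R_D(\varepsilon)\lesssim DQ\log\frac1\varepsilon$. This is achieved with one vector of $\R^d$ per message and
\[
K\lesssim\Big(1+\frac{L\mu^2}{(\beta+\mu)\delta^2}\Big)\log\frac{2L}{\mu}.
\]
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{pf:lower} and~\ref{pf:upper}. The two theorems have the following consequences.

\noindent\textbf{Influence of data heterogeneity.} There are three regimes. Below $\mu$, each agent can solve the problem alone. (The agents may approach different minimizers, and $D$ rounds let them agree on one.) Between $(1+\nu)\mu$ and $\mu(L/(\beta+\mu))^{1/4}$, communication is necessary, but local updates remove $L$ from the number of rounds. For larger $\delta$, a method with one gradient per round is optimal, and local updates gain at most a constant factor.

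\noindent\textbf{Influence of nonconvexity.} The middle regime shrinks as $\beta$ grows, and it disappears when $\beta$ is of order $L$. For general smooth PL losses, heterogeneity $\delta=(1+\nu)\mu$ is thus as costly, up to a constant, as having no similarity at all.

\noindent\textbf{Influence of network connectivity.} Let $W$ be a doubly stochastic matrix supported on the graph, and let $\rho=\|W-\mathbf 1\mathbf 1^T/m\|<1$. A path with weight $1/3$ on each edge has $1-\rho=\Theta(m^{-2})$, so Theorem~\ref{lower} gives $\Omega(Q\log(1/\varepsilon)/\sqrt{1-\rho})$. Conversely, $D\lesssim\log(2m)/\sqrt{1-\rho}$ always holds, because a Chebyshev polynomial of that degree in $(W+W^T)/2$ has only positive entries. In terms of $\rho$, the bounds therefore agree up to a factor $\log(2m)$.

\subsubsection{Comparison to existing works}
We omit the factor $\log(1/\varepsilon)$ and take two agents, so that $D=1$ and one may take $\rho=0$.\\[1ex]
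\textbf{Local DGD.} Let $\delta=s\mu$, $\beta=s^2\mu$ and $L=s^6\mu$ with $s$ large. The additive extension of Theorems 3 and 4 of \cite{wls} would give $\cO(s^2)$ rounds. Theorem~\ref{lower} shows that $\Omega(s^4)$ are needed. Any $L$-independent extension of \eqref{wlsrate} to $\delta\ge(1+\nu)\mu$ must be of order at least $(\beta+\mu)\delta^2/\mu^3$.\\[1ex]
\textbf{Gradient tracking.} Under uniform heterogeneity and with large $K$, local gradient tracking needs $\cO((\delta+\beta+\mu)/\mu)$ rounds \cite[Theorem 2]{wls}. This result cannot be carried over to restricted heterogeneity, even when $\beta=0$.\\[1ex]
\textbf{PL lower bounds.} For $\beta=L$, Theorem~\ref{lower} has the same order as the bound of \cite{bll}. It shows that this bound survives a similarity condition as strong as $\delta=(1+\nu)\mu$. By Theorem~\ref{upper}, it fails for every $\delta<\mu$.

\begin{remark}\label{scope}
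The constant $c_\nu$ tends to zero with $\nu$, and we do not determine the complexity as $\delta/\mu\to1$ from above. The hard local losses need not be convex, as is allowed in \cite{wls}. So the lower bounds make no claim about the convex components of \cite{rsd,tmcr}. The hard dimension grows with $K$ and $R$. The proof also covers randomized methods whose queries and outputs stay in the span of the gradients available to the agent, but not general randomized methods.
\end{remark}

\subsection{A special case: the exact rate under strong convexity}\label{sec:sc}
Consider two neighboring agents. Let $\mathcal C_L$ be the set of instances, in all dimensions, for which $f$ is $\mu$-strongly convex with minimizer $x^\star\ne0$, both $f_i$ are $L$-smooth, and Assumption~\ref{het} holds. Define
\[
\mathcal E_R(L):=\inf\ \sup_{\mathcal C_L}\ \max_{i\in\{1,2\}}\frac{\|\hat x^i-x^\star\|^2}{\|x^\star\|^2},
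\]
where the infimum is over all $K$ and all algorithms with $R$ rounds and $K$ local queries.

\begin{theorem}(Exact rate).\label{exact}
Let $\delta>\mu$ and $R\ge0$. Then $\mathcal E_R(L)\le(1-\mu^2/\delta^2)^R$ for every $L$, and
\[
\lim_{L\to\infty}\mathcal E_R(L)=\Big(1-\frac{\mu^2}{\delta^2}\Big)^R .
\]
\end{theorem}

The proof is in Section~\ref{pf:exact}. The contraction factor vanishes exactly where the parameter $\zeta$ of \eqref{wlsrate} does. For large $L$, replacing uniform by restricted heterogeneity raises the optimal number of rounds from order $\sqrt{\delta/\mu}$ to its fourth power.

\section{Proof of the theorems}
Three standard facts are collected in Lemma~\ref{standard} at the end of the Appendix. In the lower bounds, $\alpha\in(0,10^{-3}]$ is a slack parameter, $\theta\in(0,1)$ is a decay rate, and $\sigma:=\sqrt{1-\theta^2}$.

\subsection{Proof of Theorem~\ref{lower}}\label{pf:lower}
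We start from a function whose gradient reveals one new coordinate at a time. Lemma~\ref{mask} builds masks that hide a chosen coordinate from an agent. Lemma~\ref{network} distributes the masks so that each new coordinate costs one trip along the path. The resulting heterogeneity is determined by the size of the revealing derivative, and not by the curvature of the chain. Lemmas~\ref{convex} and~\ref{nonconvex} then supply chains in which this derivative is small.

\begin{definition}\label{chain}
Let $\gamma>0$ satisfy $\gamma^2\le\mu L$. A \emph{$(\theta,\gamma)$-chain of length $T$} is a function
\[
F(x)=\sum_{t=1}^T\ell_t(x_{t-1},x_t),\qquad x\in\R^T,
\]
where $x_0$ is a fixed constant, that satisfies Assumption~\ref{avg} and the following conditions for some sequence $\xi_t=\xi_1\theta^{t-1}>0$.
\begin{itemize}
\item[(C1)] Each $\ell_t:\R^2\to\R$ is $L$-smooth, and $\nabla\ell_t(0,0)=0$.
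\item[(C2)] $|\partial_2\ell_t(s,0)|\le\gamma\xi_t$ for all $s\in\R$.
\item[(C3)] The unique minimizer $x^\circ$ of $F$ has $x_t^\circ=\sigma\xi_t$, and $F(0)-F(x^\circ)\le2\mu\xi_1^2$.
\end{itemize}
\end{definition}

Note that $\sum_{s=t}^{t'}(x_s^\circ)^2=(1-\theta^{2(t'-t+1)})\xi_t^2$. So $\xi_t$ is essentially the distance from $x^\circ$ to $E_{t-1}$.

\begin{lemma}\label{mask}
Let $J$ be the least positive integer with $\theta^J\le\alpha$, and let $F$ be a $(\theta,\gamma)$-chain of length $(N+1)J$. There are $C^1$ functions $h_1,\dots,h_{NJ}$ with the following properties.
\begin{enumerate}
\item If $0\le s<NJ$ and $x\in E_s$, then $\nabla F(x)-\nabla h_{s+1}(x)\in E_s$, and $\nabla h_t(x)\in E_s$ for all $t\ne s+1$.
\item For all coefficients $a_t\in[-1,1]$, the function $h=\sum_ta_th_t$ is $\cO(L/\alpha^2)$-smooth, and for all $x$,
\[
\|\nabla h(x)\|\le(1+12\alpha)\gamma\|x-x^\circ\|,\qquad |h(x)|\le2\alpha\mu\|x-x^\circ\|^2 .
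\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:mask}.\end{proof}

\begin{lemma}\label{network}
Suppose that $(\theta,\gamma)$-chains of every length exist and that $\delta\ge(1+14\alpha)\gamma$. Consider the path on $m$ agents, where $m$ is the even number in $\{D,D+1\}$. There is $\Delta\ge\max\{1,\alpha D/5\}$ such that every algorithm with $R$ rounds and any number of local queries has
\begin{equation}\label{far}
\max_i\|\hat x^i-x^\star\|^2\ge(1-\alpha^2)\,\theta^{2R/\Delta}\,\xi_1^2
\end{equation}
on some instance satisfying Assumptions~\ref{avg} and~\ref{het}. In this instance, $f(x)=F(V^Tx)+\frac\mu2\|x-VV^Tx\|^2$ for one of the chains $F$ and a matrix $V$ with orthonormal columns. Every $f_i$ is $\cO(L/\alpha^2)$-smooth and is minimized at $x^\star=Vx^\circ$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:network}.\end{proof}

The first chain handles small $\beta$. It will also give the exact rate.

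\begin{lemma}\label{convex}
Let $\theta<a\le1$ and $\gamma=\mu\sigma/(1-a\theta)$. If
\[
L\ge\max\Big\{\frac{\gamma^2}\mu,\ \mu+\frac{4\mu\theta}{(1-a\theta)(a-\theta)}\Big\},
\]
then $\mu$-strongly convex $(\theta,\gamma)$-chains of every length exist.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:convex}.\end{proof}

The second chain is the main construction. Large $n$ gives the product in \eqref{Q}, and $n=1$ gives the sharp threshold.

\begin{lemma}\label{nonconvex}
Let $\beta\ge18\mu/\alpha^3$, and let $n$ be an integer with $1\le n\le\sqrt{L/\beta}$. Then $(\theta,\gamma)$-chains of every length exist with
\[
1-\theta^2=\frac{6\mu}{\alpha n\beta},\qquad\gamma=(1+160\alpha)\sqrt{3n-2}\;\mu .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:nonconvex}.\end{proof}

We now prove the theorem. Set $\alpha=\nu/1000$ and $\bar\delta=\delta/((1+\nu/2)\mu)$. Then
\[
\bar\delta\ge1+\frac\nu3,\qquad\bar\delta\ge\frac{2\delta}{3\mu},\qquad(1+14\alpha)(1+160\alpha)\le1+\frac\nu2 .
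\]
We claim that there are chains with $(1+14\alpha)\gamma\le\delta$ and $\log(1/\theta)\le C'_\nu/Q$, where $C_\nu'$ depends only on $\nu$.

Suppose first that $\beta<18\mu/\alpha^3$. Let $n=\min\{\bar\delta^2,\sqrt{L/\mu}\}$, which is at least $1+\nu/3$. Apply Lemma~\ref{convex} with $a=1$ and $\theta=(n-1)/(n+1)$. Then $\gamma=\mu\sqrt n\le\mu\bar\delta$, and the condition on $L$ reads $L\ge\mu n^2$, which holds. Moreover,
\[
\log\frac1\theta\le\frac2{n-1}\le\frac8{\nu n},\qquad Q\le\frac94\Big(1+\frac{18}{\alpha^3}\Big)n .
\]

Suppose next that $\beta\ge18\mu/\alpha^3$. Apply Lemma~\ref{nonconvex} with $n=\max\{1,\lfloor\min\{\bar\delta^2/3,\sqrt{L/\beta}\}\rfloor\}$. Then $3n-2\le\bar\delta^2$, so $(1+14\alpha)\gamma\le\delta$. Moreover,
\[
\log\frac1\theta\le\sigma^2=\frac{6\mu}{\alpha n\beta},\qquad Q\le\frac{2\beta}\mu\min\Big\{\frac{\delta^2}{\mu^2},\sqrt{\frac L\beta}\Big\}\le\frac{28n\beta}\mu .
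\]
The claim follows in both cases.

Now let an algorithm achieve \eqref{goal} on the path of Lemma~\ref{network}. By \eqref{far}, (C3) and quadratic growth (Lemma~\ref{standard}),
\[
\frac\mu2(1-\alpha^2)\theta^{2R/\Delta}\xi_1^2\le2\varepsilon\mu\xi_1^2 .
\]
Hence $\theta^{2R/\Delta}\le5\varepsilon$. Since $\log\frac1{5\varepsilon}\ge0.3\log\frac1\varepsilon$ for $\varepsilon\le1/10$, we get
\[
R\ge\frac{\Delta\log(1/(5\varepsilon))}{2\log(1/\theta)}\ge\frac{0.03\,\alpha}{C'_\nu}\,DQ\log\frac1\varepsilon .
\]
This proves Theorem~\ref{lower}.\hfill$\square$

\subsection{Proof of Theorem~\ref{upper}}\label{pf:upper}
The algorithms do not use $f^\star$, so we may assume $f^\star=0$. Assumption~\ref{het}, quadratic growth and the PL condition give
\begin{equation}\label{err}
\|\nabla f_i(x)-\nabla f(x)\|^2\le\frac{2\delta^2}\mu f(x)\le\frac{\delta^2}{\mu^2}\|\nabla f(x)\|^2 .
\end{equation}

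Let $\delta<\mu$. By \eqref{err} and Lemma~\ref{standard}, the local step $x^+=x-\nabla f_i(x)/L$ satisfies
\[
f(x^+)\le f(x)-\frac\zeta{2L}\|\nabla f(x)\|^2\le\Big(1-\frac{\mu\zeta}L\Big)f(x).
\]
This is the one-step estimate in the proof of \cite[Lemma 10]{wls}. Each agent iterates it from $0$, which proves the first part.

Let $\delta\ge\mu$ and $b=\beta+\mu$. Agent 1 runs the method. It obtains an exact gradient of $f$ in at most $2D$ rounds, by sending the point down a shortest-path tree and summing the local gradients on the way back. The method works in epochs, starting from $0$. In an epoch that starts at $x$, let
\[
\varphi(z)=f(z)+b\|z-x\|^2 .
\]
This function is $b$-strongly convex and $5L$-smooth. Let $\bar z$ be its minimizer, $\varphi^\star=\varphi(\bar z)$ and $\Gamma=f(x)-\varphi^\star$. Then $\Gamma\ge\frac b2\|x-\bar z\|^2$. Since $\nabla f(\bar z)=2b(x-\bar z)$, the PL condition gives
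\begin{equation}\label{phistar}
\varphi^\star\le\Big(\frac{2b^2}\mu+b\Big)\|x-\bar z\|^2\le\frac{6b}\mu\Gamma,\qquad f(x)\le\frac{7b}\mu\Gamma .
\end{equation}
The epoch returns a point $x^+$ with
\begin{equation}\label{half}
\varphi(x^+)-\varphi^\star\le\Gamma/2 .
\end{equation}
Then $f(x^+)\le f(x)-\Gamma/2\le(1-\frac\mu{14b})f(x)$, so $\lceil\frac{14b}\mu\log\frac1\varepsilon\rceil$ epochs and a final broadcast suffice. Since $Q=\frac b\mu\min\{\delta^2/\mu^2,\sqrt{L/b}\}$, it remains to reach \eqref{half} with $\cO(\min\{\delta^2/\mu^2,\sqrt{L/b}\})$ exact gradients.

By Lemma~\ref{standard}, $\lceil9\sqrt{L/b}\rceil$ accelerated gradient steps on $\varphi$ reach \eqref{half}. The other bound uses local updates. Set
\[
\tau=\frac{\mu^2}{900\,b\,\delta^2},\qquad N=\Big\lceil\frac5{b\tau}\Big\rceil\lesssim\frac{\delta^2}{\mu^2}.
\]

\begin{lemma}\label{local}
Given $x$ and any $y\in\R^d$, agent 1 can find, without communication and with $\cO((1+\tau L)\log(2L/\mu))$ evaluations of $\nabla f_1$, a point $z$ such that
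\[
\|z-y+\tau\nabla\varphi(z)\|^2\le\|z-y\|^2+\frac{2\tau\mu}{25b}\,\varphi(z).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:local}.\end{proof}

Let $y_0=x$. For $s=0,\dots,N-1$, obtain $z_s$ from Lemma~\ref{local} with $y=y_s$, and use one exact gradient to set $y_{s+1}=y_s-\tau\nabla\varphi(z_s)$. Expanding the squares and using convexity,
\begin{align*}
\|y_{s+1}-\bar z\|^2-\|y_s-\bar z\|^2
&=-2\tau\langle\nabla\varphi(z_s),z_s-\bar z\rangle+\|z_s-y_s+\tau\nabla\varphi(z_s)\|^2-\|z_s-y_s\|^2\\
&\le-2\tau\big(\varphi(z_s)-\varphi^\star\big)+\frac{2\tau\mu}{25b}\varphi(z_s).
\end{align*}
Sum over $s$, and let $x^+$ be the average of the $z_s$. Jensen's inequality, $\mu\le b$ and \eqref{phistar} yield
\[
\frac{24}{25}\big(\varphi(x^+)-\varphi^\star\big)\le\frac{\|x-\bar z\|^2}{2\tau N}+\frac{\mu\varphi^\star}{25b}\le\frac\Gamma5+\frac{6\Gamma}{25}=\frac{11}{25}\Gamma .
\]
This gives \eqref{half}. Using the cheaper of the two inner methods proves Theorem~\ref{upper}.\hfill$\square$

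\subsection{Proof of Theorem~\ref{exact}}\label{pf:exact}
Let $q=\mu^2/\delta^2$.

\emph{Lower bound.} Fix $\theta$ with $0<\theta^2<1-q$, so that $\mu/\sigma<\delta$. As $a\downarrow\theta$, the number $\gamma$ of Lemma~\ref{convex} tends to $\mu/\sigma$. So we can fix $a>\theta$ such that $(1+14\alpha)\gamma\le\delta$ for all small $\alpha$. Apply Lemma~\ref{convex} with its smallest admissible smoothness constant, and then Lemma~\ref{network} with $D=1$. The resulting instances belong to $\mathcal C_L$ once $L$ exceeds a bound that depends only on $\mu,\theta,a,\alpha$. Since $\|x^\star\|\le\xi_1$, we get
\[
\liminf_{L\to\infty}\mathcal E_R(L)\ge(1-\alpha^2)\theta^{2R}.
\]
Let $\alpha\to0$ and $\theta^2\to1-q$.

\emph{Upper bound.} Let $\eta=\mu/\delta^2$ and $\tau=\eta/(1-q)=\mu/(\delta^2-\mu^2)$. Each agent holds an estimate, initially $0$. If agent $i$ holds $x$, it computes an approximate stationary point $z$ of
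\[
\psi=f_i+\frac1{2\tau}\|\cdot-x\|^2
\]
and sends $z$ and $g=\nabla f_i(z)$. The other agent evaluates its own gradient at $z$, and so learns $e=\nabla f(z)-g$. Its new estimate is $x^+=z-\eta e$. The agents do this simultaneously in every round.

Let $u=z-x^\star$. We have $\langle g+e,u\rangle\ge\mu\|u\|^2$ and $\|e\|\le\delta\|u\|$. Therefore
\begin{align}
\|x^+-x^\star\|^2&\le(1-2\eta\mu+\eta^2\delta^2)\|u\|^2+2\eta\langle g,u\rangle\nonumber\\
&\le(1-q)\|u+\tau g\|^2=(1-q)\|x-x^\star+\tau\nabla\psi(z)\|^2 .\label{contract}
\end{align}

It remains to make $\nabla\psi(z)$ small. Integrating Assumption~\ref{het} along a segment gives $f_i(w)-f_i(x^\star)\ge-\frac{\delta-\mu}2\|w-x^\star\|^2$ for all $w$. Since $\frac1{2\tau}\ge\delta-\mu$, it follows that $\psi\ge f_i(x^\star)-(\delta-\mu)\|x-x^\star\|^2$ everywhere. Hence $\psi(x)-\inf\psi\le(L/2+\delta)\|x-x^\star\|^2$.

The agent runs $K'$ gradient steps on $\psi$ from $x$, with step size $1/(L+1/\tau)$, and takes for $z$ the iterate with the smallest gradient. By Lemma~\ref{standard},
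\[
\|\nabla\psi(z)\|^2\le\frac{(L+1/\tau)(L+2\delta)}{K'}\|x-x^\star\|^2 .
\]
By \eqref{contract}, the larger of the two squared errors is multiplied in each round by at most $1-q+o(1)$ as $K'\to\infty$, uniformly over $\mathcal C_L$. Thus $\mathcal E_R(L)\le(1-q)^R$.\hfill$\square$

\section{Conclusions}
The condition $\delta<\mu$ of \cite{wls} marks a real boundary. Below it, over-parameterized PL problems can be solved without communication. A constant factor above it, the optimal number of rounds is $\Theta(DQ\log(1/\varepsilon))$, and local updates help by more than a constant only while $\delta^2/\mu^2$ is small compared with $\sqrt{L/(\beta+\mu)}$. We have not determined the complexity of the nonconvex class as $\delta/\mu\to1$ from above, the exact strongly convex rate at finite $L$, or the power of general randomized algorithms.

\section{Appendix}

\subsection{Proof of Lemma~\ref{mask}}\label{ap:mask}
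For $j\in[N]$, define the block $I_j=\{(j-1)J+1,\dots,jJ\}$ and the width $w_j=\alpha\gamma\xi_{jJ}/L$. Let $\chi(q)=(1-q)_+^3$. For $t\in I_j$, set
\[
q_t=\frac1{w_j^2}\sum_{s=t}^{(j+1)J}x_s^2,\qquad\chi_t=\chi(q_t),\qquad\omega_t=x_t\chi_t,\qquad h_t(x)=\ell_t(x_{t-1},\omega_t)-\ell_t(x_{t-1},0).
\]
With the convention $e_0=0$, we have $\nabla h_t=A_te_{t-1}+B_t\nabla\omega_t$, where
\[
A_t=\partial_1\ell_t(x_{t-1},\omega_t)-\partial_1\ell_t(x_{t-1},0),\qquad B_t=\partial_2\ell_t(x_{t-1},\omega_t).
\]

\emph{Zero pattern.} Let $x\in E_s$. If $t\le s$, then $\nabla\omega_t\in E_s$, so $\nabla h_t\in E_s$. If $t>s$, then $\omega_t=0$ and $\nabla\omega_t=e_t$, so $\nabla h_t=\partial_2\ell_t(x_{t-1},0)e_t$. By (C1), this vanishes for $t>s+1$. Also by (C1), the component of $\nabla F(x)$ orthogonal to $E_s$ is $\partial_2\ell_{s+1}(x_s,0)e_{s+1}$. This proves the first property.

\emph{One block.} Fix $x$, and call $t$ \emph{active} if $q_t<1$. For inactive $t$, the function $\omega_t$ vanishes at $x$ together with its first two derivatives, so $h_t(x)=0$ and $\nabla h_t(x)=0$. Let $h^{(j)}=\sum_{t\in I_j}a_th_t$ and $w=w_j$. Suppose that $I_j$ contains an active index, and let $p$ be the first one. Then the active indices of $I_j$ are $p,\dots,jJ$, and
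\begin{equation}\label{small}
\sum_{s=p}^{(j+1)J}x_s^2<w^2,\qquad Lw\le\alpha\gamma\xi_p .
\end{equation}

For active $t$, let $v$ agree with $x$ on the coordinates $t,\dots,(j+1)J$ and vanish elsewhere. Then
\[
\nabla\omega_t=\big(\chi(q_t)I+2w^{-2}\chi'(q_t)vv^T\big)e_t .
\]
The eigenvalues of this symmetric matrix are $(1-q_t)^3$ and $(1-q_t)^2(1-7q_t)$. Both lie in $[-1,1]$, so $\|\nabla\omega_t\|\le1$.

Next, $\|\nabla\chi_t\|=6\sqrt{q_t}(1-q_t)^2/w\le2/w$. The Jacobian of $(\omega_t)_{t\in I_j}$ has rows $\chi_te_t^T+x_t\nabla\chi_t^T$. By \eqref{small}, the second terms form a matrix of Frobenius norm at most $2$. So the Jacobian has norm at most $3$.

By (C1) and \eqref{small}, with sums over $t\in I_j$,
\[
\Big(\sum_{t\ge p}A_t^2\Big)^{1/2}\le Lw,\qquad\Big(\sum_{t>p}B_t^2\Big)^{1/2}\le\sqrt2Lw,\qquad|B_p|\le|\partial_2\ell_p(x_{p-1},0)|+Lw .
\]
Since $2+3\sqrt2<7$, these bounds and (C2) give
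\begin{equation}\label{block}
\|\nabla h^{(j)}(x)\|\le|\partial_2\ell_p(x_{p-1},0)|+7Lw_j\le(1+7\alpha)\gamma\xi_p .
\end{equation}
Similarly, $|h_t|\le|\partial_2\ell_t(x_{t-1},0)||x_t|+\frac L2x_t^2$ gives
\begin{equation}\label{blockval}
|h^{(j)}(x)|\le\gamma\xi_pw_j+\tfrac32Lw_j^2\le(1+2\alpha)\gamma\xi_pw_j .
\end{equation}

\emph{Summing the blocks.} If no index is active, then $h(x)=0$ and $\nabla h(x)=0$. Otherwise let $p\in I_j$ be the first active index overall. We bound three contributions to $\|\nabla h(x)\|$.
\begin{itemize}
\item Block $j$ contributes at most $(1+7\alpha)\gamma\xi_p$.
\item If block $j+1$ has a first active index $p'$, then $|x_{p'-1}|<w_j$ by \eqref{small}. By (C1) and the first inequality in \eqref{block}, this block contributes at most $Lw_j+7Lw_{j+1}\le(\alpha+7\alpha^2)\gamma\xi_p$.
\item For $i\ge2$, block $j+i$ contributes at most $(1+7\alpha)\alpha^{i-1}\gamma\xi_p$.
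\end{itemize}
Hence $\|\nabla h(x)\|\le(1+9.1\alpha)\gamma\xi_p$. From \eqref{blockval}, $w_{j+i}\le\alpha^iw_j$ and $\gamma^2\le\mu L$, we also get $|h(x)|\le\frac{1+2\alpha}{1-\alpha}\alpha\mu\xi_p^2$.

On the other hand, the sum in \eqref{small} runs over more than $J$ coordinates, and $w_j\le\alpha\xi_p$ because $\gamma\le L$. Restricting to these coordinates gives
\[
\|x-x^\circ\|\ge\big(\sqrt{1-\alpha^2}-\alpha\big)\xi_p\ge(1-2\alpha)\xi_p .
\]
The two inequalities in the second property follow.

\emph{Smoothness.} The map $(\omega_t)_{t\in I_j}$ is $C^2$ and $3$-Lipschitz. So the vectors $(A_t)_{t\in I_j}$ and $(B_t)_{t\in I_j}$ are $\cO(L)$-Lipschitz functions of $x$. Thus $\nabla h^{(j)}$ is locally Lipschitz, and almost everywhere
\[
\|\nabla^2h^{(j)}\|\le\cO(L)+\Big\|\sum_{t\in I_j\text{ active}}a_tB_t\big(e_t\nabla\chi_t^T+\nabla\chi_te_t^T+x_t\nabla^2\chi_t\big)\Big\| .
\]
Let $B$ be the vector of the $B_t$ with $t\in I_j$ active, and let $p$ be the first such index. Then $\|B\|\le\gamma\xi_p+3Lw\le2\gamma\xi_p$. The first two sums have Frobenius norm at most $2\|B\|/w$ each. The third has norm $\cO(\|B\|/w)$, by $\|\nabla^2\chi_t\|=\cO(w^{-2})$, the Cauchy--Schwarz inequality and \eqref{small}.

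By minimality of $J$, we have $\xi_p\le\xi_{jJ}/\alpha$, so $\|B\|/w\le2L/\alpha^2$. Hence $h^{(j)}$ is $\cO(L/\alpha^2)$-smooth. Functions $h^{(j)}$ whose indices agree modulo $3$ depend on disjoint sets of coordinates. So $h$ is $\cO(L/\alpha^2)$-smooth too.

\subsection{Proof of Lemma~\ref{network}}\label{ap:network}
Let $s=\lceil m/(2+\alpha)\rceil$, which is at most $m/2$. Let $\mathcal S_t$ consist of the first $s$ agents of the path if $t$ is odd, and of the last $s$ agents if $t$ is even. The two groups are at distance $\Delta=m-2s+1\ge1$. Also $2\Delta\ge\Delta+1\ge m\alpha/(2+\alpha)$, so $\Delta\ge\alpha D/5$.

\emph{The instance.} Take $N=R+2$ in Lemma~\ref{mask}, and a chain of length $T=(N+1)J$. Define
\[
F_i=F+\sum_{t=1}^{NJ}a_t^ih_t,\qquad a_t^i=\begin{cases}m/s-1,&i\in\mathcal S_t,\\-1,&i\notin\mathcal S_t.\end{cases}
\]
Then $\sum_ia_t^i=0$ and $|a_t^i|\le1+\alpha$. For a matrix $V=[v_1,\dots,v_T]\in\R^{d\times T}$ with orthonormal columns, let
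\[
f_i(x)=F_i(V^Tx)+\frac\mu2\|x-VV^Tx\|^2 .
\]
The average $f$ has the stated form and inherits Assumption~\ref{avg} from $F$. Lemma~\ref{mask} gives the smoothness of the $f_i$s. It also gives Assumption~\ref{het}, because $(1+\alpha)(1+12\alpha)\le1+14\alpha$. Finally, $|f_i(x)-f(x)|\le3\alpha\mu\|x-x^\star\|^2$, so quadratic growth of $f$ shows that $x^\star$ minimizes $f_i$.

\emph{Levels.} Define the \emph{level} of phase $r$ of agent $i$ as the largest $t\ge1$ such that
\[
(t-1)\Delta+\dist(i,\mathcal S_t)\le r,
\]
or as $0$ if there is none. Here $\dist$ is the distance in the path. All levels are at most $R+1<NJ$. If $i'$ equals $i$ or is a neighbor of $i$, then the level of $(i',r-1)$ is at most that of $(i,r)$. So a phase receives information only from phases of the same or a lower level.

If $(i,r)$ has level $t$, then $i\notin\mathcal S_{t+1}$. Indeed, otherwise $r\ge t\Delta$, and the level would be at least $t+1$. Hence $a^i_{t+1}=-1$, and Lemma~\ref{mask} gives
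\begin{equation}\label{stuck}
\nabla F_i(E_t)\subseteq E_t .
\end{equation}

\emph{Choice of $V$.} Let the algorithm make $K$ local queries, and take $d=T+m(R+1)(K+1)$. We choose the columns in order. Given $v_1,\dots,v_t$ with $t\ge0$, let $V_t=[v_1,\dots,v_t,0,\dots,0]\in\R^{d\times T}$. Run all phases of level $t$ in increasing order of $r$, answering a query $x$ of agent $i$ with
\[
F_i(V_t^Tx)+\frac\mu2\|x-V_tV_t^Tx\|^2\qquad\text{and}\qquad V_t\nabla F_i(V_t^Tx)+\mu(x-V_tV_t^Tx).
\]
Then choose a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and to all queries and outputs produced so far. The dimension is large enough for this.

At the end, every query $x$ of level $t$ satisfies $V^Tx=V_t^Tx\in E_t$. By \eqref{stuck}, its answer was $(f_i(x),\nabla f_i(x))$. The simulated run is therefore the true run on the final instance.

\emph{The error.} Let $t=\lfloor R/\Delta\rfloor$ and $i\in\mathcal S_{t+2}$. Agent $i$ reaches level $t+1$ or higher only in phases $r\ge(t+1)\Delta>R$. So $\hat x^i$ is orthogonal to $v_{t+1},\dots,v_T$. Since $T-t\ge J$,
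\[
\|\hat x^i-x^\star\|^2\ge\sum_{t'>t}(x^\circ_{t'})^2\ge(1-\alpha^2)\theta^{2t}\xi_1^2 ,
\]
which proves \eqref{far}.

For the randomized methods of Remark~\ref{scope}, take $V=I$. By induction and \eqref{stuck}, the queries and outputs of every phase of level $t$ lie in $E_t$, and the same bound follows.

\subsection{Proof of Lemma~\ref{convex}}\label{ap:convex}
Let $c=\mu/(1-a\theta)$ and $M=c\theta/(a-\theta)$. Let $G$ be the convex function with $G(0)=0$ and $G'(z)=\min\{c,Mz_+\}$. Set $x_0=1$ and
\[
\ell_t(s,s')=\frac\mu2s'^2+\theta^{2t}G\Big(\frac{as-s'}{\theta^t}\Big),
\]
and add $\frac12ac\theta s'^2$ to the last link $\ell_T$. Then $F$ is $\mu$-strongly convex.

We have $ac\theta\le M$, and $\sum_t(av_{t-1}-v_t)^2+v_T^2\le4\|v\|^2$ for all $v\in\R^T$ with $v_0=0$. So $F$ and every $\ell_t$ are $(\mu+4M)$-smooth, and $\mu+4M\le L$ by hypothesis. Together with $G'(0)=0$, this gives Assumption~\ref{avg} and (C1).

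At $x_t^\circ=\theta^t$, every argument of $G$ equals $(a-\theta)/\theta$, where $G'=c$. Hence $\partial_tF(x^\circ)=\theta^t(\mu-c+ac\theta)=0$ for all $t\in[T]$. So $x^\circ$ is the minimizer, and $\xi_t=\theta^t/\sigma$.

Condition (C2) holds because $|\partial_2\ell_t(s,0)|\le c\theta^t=\gamma\xi_t$. Finally, convexity gives
\[
F(0)-F(x^\circ)\le-\langle\nabla F(0),x^\circ\rangle\le c\theta^2=\mu\frac{1-\theta^2}{1-a\theta}\xi_1^2\le2\mu\xi_1^2 .
\]

\subsection{Proof of Lemma~\ref{nonconvex}}\label{ap:nonconvex}
\emph{Construction.} Set $k=3n-2$, $\lambda=\alpha\sigma^2$ and $Y=\sigma/(\lambda\sqrt k)$. We have $n\le k\le3n$, and the hypothesis on $\beta$ gives $k\sigma^2\le\alpha^2$. Consequently
\begin{equation}\label{params}
\theta^{2k}\ge1-\alpha^2,\qquad Y\ge\alpha^{-2},\qquad\lambda\le\frac{\alpha^3}k,\qquad\lambda Y\le\frac\alpha k,\qquad\lambda Y^2=\frac1{\alpha k}.
\end{equation}

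Let $H$ be the convex function with $H(0)=0$ and $H'(s)=\min\{1,(ns/2-1)_+\}$. Thus $H'(s)>0$ exactly when $s>2/n$, and $H'(s)=1$ for $s\ge4/n$. Let $U(y)=\int_y^Yu(s)\,ds$, where
\[
u(y)=\begin{cases}3|y|/n,&y\le1,\\3/n,&1\le y\le5,\\\lambda(Y-y),&y\ge6,\end{cases}
\]
and $u$ is linear on $[5,6]$. The function $U$ is $(3/n)$-smooth and nonnegative, vanishes only at $Y$, and has $U'(0)=0$.

Write $y_t=x_t/\theta^t$ and $\pi_t=\theta^{2t}$, with $x_0=y_0=Y$. Define
\[
F_0(x)=\sum_{t=1}^T\pi_t\big[H(y_{t-1}-y_t)+U(y_t)\big],\qquad F=cF_0,\qquad c=\frac{(1+160\alpha)\mu}\lambda\le\frac{n\beta}5 .
\]
The link $\ell_t$ is $c$ times the $t$-th summand.

\emph{All properties except the PL condition.} The function $F_0$ is $(3/n)$-weakly convex. Since $H$ is $(n/2)$-smooth, $F_0$ and its summands are $5n$-smooth. So $F$ is $\beta$-weakly convex, and $F$ and the $\ell_t$ are $n^2\beta$-smooth, with $n^2\beta\le L$. As $H'(0)=U'(0)=0$, condition (C1) holds. Also $\gamma^2\le5n\mu^2\le\mu L$.

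The unique minimizer is $x_t^\circ=Y\theta^t$, with value $0$. So $\xi_t=Y\theta^t/\sigma=\theta^t/(\lambda\sqrt k)$. This gives (C2), since $|\partial_2\ell_t(s,0)|\le c\theta^t=\gamma\xi_t$.

By \eqref{params}, $U(0)\le\frac\lambda2Y^2+18/n\le(\frac12+54\alpha)\lambda Y^2$, and $\pi_1Y=\sigma\sqrt k\,\lambda\xi_1^2\le\alpha\lambda\xi_1^2$. Hence
\[
F_0(0)\le\pi_1Y+\frac{\pi_1U(0)}{\sigma^2}\le\lambda\xi_1^2,
\]
which gives (C3).

It remains to prove the PL condition, that is,
\begin{equation}\label{plgoal}
2\lambda F_0(x)\le(1+160\alpha)\|g\|^2\quad\text{for all }x,\qquad g:=\nabla F_0(x).
\end{equation}
Fix $x$. Let $\phi_t=H'(y_{t-1}-y_t)\in[0,1]$ for $t\in[T]$, and let $\phi_{T+1}=0$. Then
\begin{equation}\label{grad}
\theta^tg_t=\pi_{t+1}\phi_{t+1}-\pi_t\phi_t-\pi_tu(y_t).
\end{equation}
Summation by parts gives, for every sequence $v$ with $v_0=0$,
\begin{equation}\label{parts}
\sum_{t=1}^T\theta^tg_tv_t=\sum_{t=1}^T\pi_t\big[\phi_t(v_{t-1}-v_t)-u(y_t)v_t\big].
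\end{equation}

Consider the maximal intervals of indices in $[T]$ on which $y_t\le5$. Call such an interval a \emph{pit} if it contains an index with $y_t<1$. Inside a pit, $U$ can be large while $U'$ is small. Step 1 shows that the gradient is nevertheless large on each pit. Steps 2 and 3 apply \eqref{parts} to the parts of $y$ below and above $5$.

\emph{Step 1: every pit $P$, with first index $p$, satisfies}
\begin{equation}\label{pit}
k\|g_P\|^2\ge\pi_{p+n-1}\ge(1-\alpha^2)\pi_p .
\end{equation}
The second inequality follows from \eqref{params}. Suppose the first one fails. Sum \eqref{grad} over an interval $[i,j]\subseteq P$ of at most $k$ indices. The Cauchy--Schwarz inequality gives
\begin{equation}\label{window}
\pi_i\phi_i-\pi_{j+1}\phi_{j+1}+\sum_{t=i}^j\pi_tu(y_t)\le\theta^i\sqrt k\,\|g_P\|<\theta^{i+p+n-1}.
\end{equation}
Note that $u(y_t)\ge0$ on $P$. We draw three consequences.

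(a) The set $P\cap[p,p+k]$ contains no $n$ consecutive indices with $|y_t|\ge1$. On such an interval $[i,j]$ we would have $u(y_t)\ge3/n$. The left side of \eqref{window} would then be at least $3\pi_j-\pi_{j+1}\ge2\theta^{2k}\pi_p\ge\pi_p$, while the right side is at most $\pi_p$.

(b) Let $q$ be the first index of $P$ with $y_q<1$. By (a), $q\le p+n-1$. Since $y_{p-1}>5$, the sequence drops by more than $4$ within at most $n$ steps. So some $i\in[p,q]$ has $y_{i-1}-y_i\ge4/n$, that is, $\phi_i=1$.

(c) For this $i$ we have $\pi_i\phi_i\ge\theta^{i+p+n-1}$. So whenever $[i,j]\subseteq P$ and $i\le j<i+k$, inequality \eqref{window} forces $\phi_{j+1}>0$. This means that $j<T$ and $y_{j+1}<y_j-2/n$, and so $j+1\in P$. By induction, $[i,i+k]\subseteq P$, and $y$ drops by more than $2/n$ at every step of this interval.

Now $i\le q$ and $q+2n-1\le p+k\le i+k$. By (c), the $n$ indices $q+n,\dots,q+2n-1$ lie in $P\cap[p,p+k]$ and have $y_t<y_q-2<-1$. This contradicts (a), and \eqref{pit} follows.

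\emph{Step 2: the part below $5$.} Let $w_t=\min\{y_t,5\}-5$ and $z_t=\max\{y_t,5\}-Y$, so that $w_0=z_0=0$. Put
\[
\Phi^-=\sum_t\pi_t\phi_t(w_{t-1}-w_t),\qquad\Phi^+=\sum_t\pi_t\phi_t(z_{t-1}-z_t).
\]
Both are nonnegative, because $\phi_t>0$ only if $y_{t-1}>y_t$. Convexity gives $H(s)\le sH'(s)$, so
\[
F_0(x)\le\Phi^-+\Phi^++\sum_t\pi_tU(y_t).
\]
Apply \eqref{parts} with $v=w$, and bound its left side by $n\|g\|^2+\frac1{4n}\sum_t\pi_tw_t^2$. This yields
\[
F_0(x)\le n\|g\|^2+\Phi^++\sum_t\pi_t\tilde U(y_t),\qquad\tilde U(y):=U(y)+\frac{(5-y)_+^2}{4n}-u(y)(5-y)_+ .
\]
We bound $\tilde U$ on three ranges.
\begin{itemize}
\item For $y\ge6$, we have $\tilde U(y)=\frac\lambda2(y-Y)^2$.
\item For $0\le y\le6$, we have $\tilde U(y)\le\frac\lambda2(Y-6)^2+25/n$, because $0\le u\le3/n$ on $[0,6]$.
\item For $y<0$, direct calculation gives $\tilde U(y)=\tilde U(0)-(50|y|+5y^2)/(4n)\le\tilde U(0)$.
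\end{itemize}
By \eqref{params}, $25/n\le75\alpha\lambda Y^2\le151\alpha\cdot\frac\lambda2(Y-6)^2$. Hence $\tilde U(y_t)\le(1+151\alpha)\frac\lambda2z_t^2$ in all cases, and
\begin{equation}\label{step2}
F_0(x)\le n\|g\|^2+(1+151\alpha)\Big[\Phi^++\frac\lambda2\sum_{t=1}^T\pi_tz_t^2\Big].
\end{equation}

\emph{Step 3: the part above $5$.} Let $S$ be the set of indices in $[T]$ that lie in no pit. Every $t\in S$ has $y_t\ge1$, and therefore
\[
-u(y_t)z_t\ge\lambda z_t^2 .
\]
For $y_t\ge6$ this is an equality. For $y_t\in[1,6]$ it follows from $u(y)\ge\lambda(Y-\max\{y,5\})$. That inequality holds on $[1,5]$ by \eqref{params}, and on $[5,6]$ because both sides are linear and it holds at the endpoints.

Apply \eqref{parts} with $v_t=z_t$ for $t\in S$ and $v_t=0$ otherwise. On pits, $z$ equals the constant $5-Y$. So $v_{t-1}-v_t=z_{t-1}-z_t$ unless step $t$ enters or leaves a pit. On leaving a pit, $y$ increases, so $\phi_t=0$. On entering one, $v_{t-1}-v_t=z_{t-1}-z_t-(Y-5)$. Writing $p(P)$ for the first index of the pit $P$, we obtain
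\[
\Phi^++\lambda\sum_{t\in S}\pi_tz_t^2-Y\sum_P\pi_{p(P)}\le\sum_{t\in S}\theta^tg_tz_t\le\frac{\|g_S\|^2}{2\lambda}+\frac\lambda2\sum_{t\in S}\pi_tz_t^2 .
\]
By \eqref{params}, $Y\le\alpha/(\lambda k)$. Each pit also satisfies
\[
\frac\lambda2\sum_{t\in P}\pi_tz_t^2\le\frac{\lambda Y^2}{2\sigma^2}\pi_{p(P)}=\frac{\pi_{p(P)}}{2\lambda k}.
\]
The pits and $S$ partition $[T]$. Combining these bounds with \eqref{pit} gives
\begin{equation}\label{step3}
\Phi^++\frac\lambda2\sum_{t=1}^T\pi_tz_t^2\le\frac{\|g_S\|^2}{2\lambda}+\frac{1+2\alpha}{2\lambda k}\sum_P\pi_{p(P)}\le\frac{1+2\alpha}{1-\alpha^2}\cdot\frac{\|g\|^2}{2\lambda}.
\end{equation}

Finally, $\lambda n\le\alpha^3$. So \eqref{step2} and \eqref{step3} give
\[
2\lambda F_0(x)\le\Big[2\alpha^3+\frac{(1+151\alpha)(1+2\alpha)}{1-\alpha^2}\Big]\|g\|^2\le(1+160\alpha)\|g\|^2,
\]
which is \eqref{plgoal}.

\subsection{Proof of Lemma~\ref{local}}\label{ap:local}
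Let $\psi(w)=\varphi(w)+\|w-y\|^2/(2\tau)$. It is $(1/\tau)$-strongly convex and $\Lambda$-smooth with $\Lambda=5L+1/\tau$. Let $\bar w$ be its minimizer and $\psi^\star=\psi(\bar w)$. Agent 1 can evaluate
\[
\tilde g(w)=\nabla f_1(w)+2b(w-x)+\frac{w-y}\tau=\nabla\psi(w)+e(w),\qquad e:=\nabla f_1-\nabla f .
\]
Set $A=2\delta^2/\mu$, so that $A\tau=\mu/(450b)$. Starting at $w_0=y$, the agent takes
\[
K'=\big\lceil2\Lambda\tau\log(\Lambda^2\tau/A)\big\rceil
\]
steps $w_{j+1}=w_j-\tilde g(w_j)/\Lambda$. It returns the point $z\in\{w_0,\dots,w_{K'}\}$ with the smallest $\|\tilde g\|$. Since $\Lambda^2\tau/A=450(b/\mu)(1+5\tau L)^2$ and $\tau\le1/\mu$, the number of evaluations is as stated.

Let $G^2=A\psi^\star$. By \eqref{err}, $0\le f\le\psi$ and strong convexity,
\begin{equation}\label{selfbound}
\|e(w)\|^2\le A\psi(w)\le A\psi^\star+\frac{A\tau}2\|\nabla\psi(w)\|^2\le G^2+\frac1{16}\|\nabla\psi(w)\|^2 .
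\end{equation}

We claim that some iterate has $\|\nabla\psi(w_j)\|\le2G$. Suppose that this fails for all $j<K'$. For such $j$, \eqref{selfbound} gives $\|e(w_j)\|^2\le\frac12\|\nabla\psi(w_j)\|^2$. By Lemma~\ref{standard} and strong convexity,
\[
\psi(w_{j+1})-\psi^\star\le\Big(1-\frac1{2\Lambda\tau}\Big)\big(\psi(w_j)-\psi^\star\big).
\]
Since $\varphi\ge0$, the initial gap is at most $\frac\Lambda2\|y-\bar w\|^2\le\Lambda\tau\psi^\star$. Therefore
\[
\|\nabla\psi(w_{K'})\|^2\le2\Lambda^2\tau\,e^{-K'/(2\Lambda\tau)}\psi^\star\le2G^2,
\]
which proves the claim.

By \eqref{selfbound}, $\frac34\|\nabla\psi\|-G\le\|\tilde g\|\le\frac54\|\nabla\psi\|+G$ everywhere. So $\|\tilde g(z)\|\le\frac72G$, and then $\|\nabla\psi(z)\|\le6G$. Finally,
\[
\|z-y+\tau\nabla\varphi(z)\|^2=\tau^2\|\nabla\psi(z)\|^2\le36A\tau^2\psi(z)=\frac{2\tau\mu}{25b}\varphi(z)+\frac\mu{25b}\|z-y\|^2 ,
\]
and the lemma follows from $\mu\le b$.

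\subsection{Additional lemma}
\begin{lemma}\label{standard}
The following standard facts hold.
\begin{enumerate}
\item (Quadratic growth \cite{karimi}.) Under Assumption~\ref{avg}, $f(x)-f^\star\ge\frac\mu2\dist(x,\mathcal X^\star)^2$ for all $x$.
\item (Descent with an error.) If $\psi$ is $\Lambda$-smooth and $w^+=w-(\nabla\psi(w)+e)/\Lambda$, then
\[
\psi(w^+)\le\psi(w)-\frac{\|\nabla\psi(w)\|^2-\|e\|^2}{2\Lambda}.
\]
\item (Acceleration \cite{nesterov}.) Let $\varphi$ be convex and $\Lambda$-smooth with minimizer $\bar z$. Started at $x$, the accelerated gradient method uses $N$ gradients to find $x^+$ with $\varphi(x^+)-\varphi(\bar z)\le4\Lambda\|x-\bar z\|^2/N^2$.
\end{enumerate}
\end{lemma}
The constant in the first fact comes from the gradient flow, along which $\sqrt{2(f-f^\star)/\mu}$ decreases at least as fast as arc length grows. The second fact is the quadratic upper bound for smooth functions, evaluated at $w^+$.

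\end{document}
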